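# Logarithmic Attitude Error in Cubic Formations: Distributed Global Hybrid Control on SE(3) under Small Worst-Case Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a box-shaped lattice formation of heterogeneous, fully actuated rigid bodies can align with a stationary reference body. Each body senses its own velocity and the relative poses of its neighbors. All measurements and inputs carry arbitrary continuous errors of size $\varepsilon$. For a box with longest side $L$ and shortest side $H$, let $\kappa=L/H+\log_2H$. We first construct a multiscale estimator that recovers attitudes from the strain of the formation. We then use it in a distributed hybrid controller that makes all attitude errors ultimately $O(\kappa\varepsilon)$ from every initial condition, provided that $\kappa^2\varepsilon$ is below a size-independent constant. The controller needs a common clock and $O(1+\log L)$ real registers per body. We also prove that the order $\kappa\varepsilon$ is optimal among all controllers that reach the formation in the absence of errors. If the attitude loop of such a controller ignores translation, its worst-case error is at least of order $\min\{1,\varepsilon L\}$. For a cube, coupling rotation and translation therefore reduces the amplification of small errors from order $L$ to order $\log L$.

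## 1. Introduction

Synchronizing the attitudes and positions of many rigid bodies is a basic task in spacecraft formation flying and multi-robot coordination. Continuous time-invariant feedback cannot achieve it with global asymptotic stability, because of the topology of $\mathrm{SO}(3)$. Hybrid feedback removes this obstruction (Mayhew and Teel, 2013; Wang and Tayebi, 2022). It has led to global attitude synchronization on trees (Boughellaba et al., 2025) and, recently, to global pose synchronization on trees (Lin et al., 2026).

Lin et al. (2026) motivate a design on $\mathrm{SE}(3)$ by arguing that separate attitude and position loops discard the coupling between rotation and translation. This raises the question of what a coupled controller can achieve that no decoupled controller can. For fully actuated bodies with exact sensors, global convergence does not separate the two classes, since attitudes can be synchronized first and positions afterwards. We show that the amplification of sensor errors in large networks does separate them, and that the separation can be exponential.

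The growth of errors with network size is well understood for vector-valued states in a common frame under random noise (Barooah and Hespanha, 2009; Bamieh et al., 2012). Knuth and Barooah (2013) studied chains of noisy relative poses. Redundant paths average out independent noise, but they do not average out systematic errors. Under worst-case errors, the disagreement in clock synchronization is at least proportional to the diameter of the graph (Biaz and Welch, 2001), and the same argument applies to attitudes. Small measurement mismatches are also known to distort gradient-based formations and set them in motion (Mou et al., 2016).

Elasticity suggests a way around the diameter bound. John (1961) showed that the rotation field of a uniformly slightly strained solid has small mean oscillation, although it can grow logarithmically with distance. Friesecke et al. (2002) proved a mean-square counterpart, which Heydenreich et al. (2014) used to establish orientational order in a crystal model. Rigidity also underlies centralized localization from inexact distances (Javanmard and Montanari, 2013) and locally convergent pose observers (Presenza et al., 2026).

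These results do not provide a global controller. Two difficulties arise when $\varepsilon L$ is large. First, strain carries attitude information only once the formation is assembled, and a controller on a spanning tree cannot guarantee its assembly. Second, distant bodies have position estimation errors of order $\varepsilon L$, much larger than their spacing. These errors must vary slowly in space and time, or the feedback will tear the formation apart.

*Contributions:* We consider box-shaped lattice formations with a stationary reference body at one corner. Our results are the following.

1. We construct a linear multiscale estimator in which each body uses only data from bodies closer to the reference. Its error is Lipschitz in space and time, with a constant of order $\kappa$ times the data error. Long-range information travels one hop per communication round.
2. We propose a distributed hybrid controller with ultimate attitude error at most $C\kappa\varepsilon$ whenever $\varepsilon\le\varepsilon_0/\kappa^2$ (Theorem 1). The bound holds from every initial condition and for arbitrarily fast continuous errors. The constants do not depend on the box, and the controller does not use the masses or inertias. To our knowledge, this is the first global formation controller with bounded-range relative sensing whose worst-case attitude error, on cubes, is logarithmic in the number of bodies.
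3. We prove a matching lower bound for all controllers that converge in the error-free case, including centralized ones (Theorem 2). The amplification is at least linear in the extent of the network if the controller is decoupled, the graph is a tree, or the formation is flat. Coupling, cycles and thickness are thus all necessary for logarithmic amplification.

Several ingredients are borrowed. The attitude potential and its switching variable are due to Wang and Tayebi (2022). The strain identity (1) is classical in elasticity, and the interpolation between scales is that of multilevel methods (Yserentant, 1986). The lower bounds combine John's logarithmic spiral with the indistinguishability argument of clock synchronization.

Sections 2 and 3 give the preliminaries and state the problem. Section 4 constructs the estimator, Section 5 presents the controller, and Section 6 gives the lower bounds. All proofs are in the Appendix.

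## 2. Preliminaries

### 2.1 Notations

The Euclidean norm of a vector and the spectral norm of a matrix are denoted by $|\cdot|$, and the maximum norm by $|\cdot|_\infty$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\mathbf 1=e_1+e_2+e_3$. Maxima and minima of vectors are taken componentwise. We write $y^\times z=y\times z$ and $\operatorname{skew}(A)=(A-A^\top)/2$.

The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, these constants and those implied by $O(\cdot)$ depend only on the numbers $M$ and $\Delta$ in Assumptions 1 and 2.

### 2.2 Special Euclidean Group SE(3)

A pose with attitude $R\in\mathrm{SO}(3)$ and position $p\in\mathbb R^3$ is written as
$$\mathcal T(R,p)=\begin{bmatrix}R&p\\0&1\end{bmatrix}\in\mathrm{SE}(3).$$
The symmetric part of $R-I_3$ equals $-\frac12(R-I_3)^\top(R-I_3)$, so it is of second order in $|R-I_3|$. In particular, $\exp(\operatorname{skew}R)=R+O(|R-I_3|^2)$. The exponential is 1-Lipschitz on skew-symmetric matrices.

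### 2.3 Lattice Calculus

For an $\mathbb R^3$-valued field $g$ on a subset of $\mathbb Z^3$, let $\partial_ag(y)=g(y+e_a)-g(y)$ and $\nabla g=[\partial_1g\ \ \partial_2g\ \ \partial_3g]$. Its *strain* is
$$S_{ab}[g]=\tfrac12(\partial_ag_b+\partial_bg_a).$$
The entry $S_{ab}(y)$ is *located in* a set $D$ if $y$, $y+e_a$ and $y+e_b$ belong to $D$. Since difference operators commute,
$$\partial_a\partial_bg_i=\partial_aS_{bi}[g]+\partial_bS_{ai}[g]-\partial_iS_{ab}[g].\tag{1}$$

A *block* with corner $\beta$ and side $\lambda$ is a set $B=\beta+\{0,\dots,\lambda-1\}^3$. Its closure is $\bar B=\beta+\{0,\dots,\lambda\}^3$, and its barycenter is $o_B$. Let $\bar g_B$ and $G_B$ be the averages of $g$ and $\nabla g$ over $B$. Define the affine map
$$(P_Bg)(z)=\bar g_B+G_B(z-o_B),$$
which depends only on the values of $g$ on $\bar B$. For an affine map $A$ with linear part $\nabla A$, set
$$\|A\|_{c,\ell}=|A(c)|/\ell+|\nabla A|.$$

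### 2.4 Hybrid Systems Framework

Solutions are understood in the sense of Goebel et al. (2012). The state follows a differential equation on a flow set and may be reset on a jump set. Only controller variables are reset here, so we suppress the jump counter and write signals as functions of $t$.

## 3. Problem Statement

Let $L_1\ge L_2\ge L_3\ge1$ be integers, and put
$$L=L_1,\qquad H=L_3,\qquad \kappa=L/H+\log_2H.$$
The bodies are labeled by the points of $\mathcal V=\prod_{a=1}^3\{0,\dots,L_a\}$. Distinct bodies $x,y$ are *neighbors* if $|x-y|_\infty\le2$. This fixed graph has bounded degree. The desired pose of body $x$ is $\mathcal T(I_3,x)$. We write $\mathcal V_k=\{x\in\mathcal V:|x|_\infty\le k\}$.

Body $x\neq0$ has pose $X_x=\mathcal T(R_x,p_x)$, body-frame velocity $\xi_x=(\omega_x,v_x)$, and dynamics
$$\begin{aligned}
\dot R_x&=R_x\omega_x^\times,& J_x\dot\omega_x&=J_x\omega_x\times\omega_x+\tau_x+n_x^\tau,\\
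\dot p_x&=R_xv_x,& m_x\dot v_x&=m_xv_x\times\omega_x+f_x+n_x^f.
\end{aligned}\tag{2}$$
This is the model of Lin et al. (2026), with disturbances added to the torque $\tau_x$ and the force $f_x$. Each body $x$ measures, for each neighbor $y$,
$$\begin{aligned}
Q_{xy}&=R_x^\top R_y\exp\big((n^R_{xy})^\times\big),\\
r_{xy}&=R_x^\top(p_y-p_x)+(1+|p_y-p_x|)\,n^p_{xy},\\
(\tilde\omega_x,\tilde v_x)&=\xi_x+n_x^\xi.
\end{aligned}\tag{3}$$
The errors are *$\varepsilon$-admissible* if every signal $n$ in (2) and (3) is continuous in time and has norm at most $\varepsilon$. They may be biased, correlated across the network, and arbitrarily fast. Collisions are not modeled.

**Assumption 1.** The masses $m_x$ and the eigenvalues of $J_x=J_x^\top$ lie in $[1/M,M]$. The reference body $0$ is stationary and defines the inertial frame, so $X_0\equiv I_4$.

**Assumption 2.** Each body knows its label and the dimensions of the box, and can read the current measurements of its neighbors. The bodies share a clock, and neighbors exchange real-valued messages once every $\Delta>0$ time units.

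The objective is to reach the formation from every initial condition, with an ultimate attitude error whose dependence on the size of the box is as small as possible.

## 4. Multiscale Estimator Design

Let $q(y,t)=p_y(t)-y$ be the displacement field. Wherever the required neighbors exist, body $y$ forms
$$\begin{aligned}
\tilde S_{ab}(y)&=\tfrac12\big(e_b^\top r_{y,y+e_a}+e_a^\top r_{y,y+e_b}\big)-e_a^\top e_b,\\
\Gamma_y&=[\,r_{y,y+e_1}\ \ r_{y,y+e_2}\ \ r_{y,y+e_3}\,]-I_3.
\end{aligned}\tag{4}$$
Near the formation, $\tilde S$, $\tilde v$ and $\Gamma_0$ approximate $S[q]$, $\dot q$ and $\nabla q(0)$. The estimator reconstructs $q$ from these data.

### 4.1 Nodes and Blocks

Let $T=5\Delta$, and let $h$ be the largest power of two not exceeding $H$. A *node* is a triple $\alpha=(\ell,c,s)$ consisting of

- a level $\ell\in\{1,2,4,\dots\}$;
- a point $c\in\ell\mathbb Z^3$ with $0\le c_a<L_a+\ell$ for $a=1,2,3$;
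- a time $s\in\ell T\mathbb Z$.

With $\chi(r)=\max\{1-|r|,0\}$, its interpolation function is
$$\varphi_\alpha(z,t)=\chi\Big(\frac{t-s}{\ell T}\Big)\prod_{a=1}^3\chi\Big(\frac{z_a-c_a}{\ell}\Big).$$
A *parent* of $\alpha$ is a node $\alpha'=(2\ell,c',s')$ with $\gamma_{\alpha\alpha'}:=\varphi_{\alpha'}(c,s)>0$. Every parent satisfies $|c'-c|_\infty\le\ell$ and $|s'-s|\le\ell T$, and the weights $\gamma_{\alpha\alpha'}$ sum to one over the parents. For $z$ in the convex hull of $\mathcal V$, multilinear interpolation gives
$$\varphi_{\alpha'}(z,t)=\sum_{\alpha\text{ of level }\ell}\gamma_{\alpha\alpha'}\,\varphi_\alpha(z,t).\tag{5}$$

A node is *active* if $|c|_\infty\ge2\ell$, which forces $\ell<L$. The parents of an inactive node are inactive. An active node with an inactive parent satisfies $|c|_\infty\le3\ell$.

To an active node $\alpha$ we assign the block $B_\alpha$ with corner $\max\{c-2\ell\mathbf 1,0\}$ and side $\lambda=\min\{\ell,h\}$, the sampling time $\sigma_\alpha=s-3\ell T$, and the box
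$$D_\alpha=\{y\in\mathcal V:\ |y-c|_\infty\le5\ell,\ \ |y|_\infty\le|c|_\infty-\ell\}.$$
The block is shifted toward the reference, and the sampling time into the past. The spatial shift gives, for every integer $k\ge1$,
$$\varphi_\alpha(z,t)\ne0\ \text{ and }\ |z|_\infty\le k\quad\Longrightarrow\quad D_\alpha\subset\mathcal V_{k-1}.\tag{6}$$

The first lemma is a discrete inequality of Korn type. It compares nearby blocks through strain alone.

**Lemma 1.** *Let $\alpha=(\ell,c,s)$ be active. There are linear maps from arrays $S$ of strain entries located in $D_\alpha$ to affine maps with the following properties, valid for all fields $g$ and all such arrays $S$.*

*1) For each active parent $\alpha'$, the closures of $B_\alpha$ and $B_{\alpha'}$ lie in $D_\alpha$, and*
$$K_{\alpha\alpha'}S[g]=P_{B_\alpha}g-P_{B_{\alpha'}}g,\qquad \|K_{\alpha\alpha'}S\|_{c,\ell}\le C\frac{\ell}{\lambda}\max|S|.$$

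*2) If $|c|_\infty\le3\ell$, then*
$$K_\alpha S[g]=P_{B_\alpha}g-P_{\{0\}}g,\qquad \|K_\alpha S\|_{c,\ell}\le C\kappa\max|S|.$$

**Proof.** See Appendix A, where the maps are constructed explicitly.

### 4.2 Estimator Recursion

Each node carries an affine map $A_\alpha$. Set $A_\alpha=0$ for inactive nodes. For active nodes, set
$$A_\alpha=\sum_{\alpha'}\gamma_{\alpha\alpha'}\,(A_{\alpha'}+F_{\alpha\alpha'}),\tag{7}$$
where the sum is over the parents and
$$F_{\alpha\alpha'}=\begin{cases}
K_{\alpha\alpha'}\tilde S(\sigma_\alpha)+\displaystyle\int_{\sigma_{\alpha'}}^{\sigma_\alpha}P_{B_{\alpha'}}\tilde v(t)\,dt,&\alpha'\text{ active},\\[2mm]
K_\alpha\tilde S(\sigma_\alpha)+\Gamma_0(\sigma_\alpha),&\alpha'\text{ inactive}.
\end{cases}\tag{8}$$
Here $\Gamma_0$ stands for the map $z\mapsto\Gamma_0z$.

The *anchor* of body $x\ne0$ is its neighbor $b=b(x)=\max\{x-2\cdot\mathbf 1,0\}$. If $|x|_\infty\ge2$, the nodes $(1,x,s)$ are active and have block $\{b\}$. Body $x$ then computes the affine map
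$$Z_x(t)=\sum_{\alpha=(1,x,s)}\varphi_\alpha(x,t)\Big(A_\alpha+\int_{\sigma_\alpha}^tP_{\{b\}}\tilde v(t')\,dt'\Big).\tag{9}$$
This sum has at most two nonzero terms and is continuous in $t$. It estimates the current values of $q(b)$ and $\nabla q(b)$.

**Lemma 2.** *For any trajectory defined for all $t\ge0$, there is a field $N(x,t)\in\mathbb R^3$, defined for large $t$ and zero on $\mathcal V_1$, with the following property. Let $k\ge2$, and suppose that for all large $t$*
$$|\tilde S_{ab}-S_{ab}[q]|\le\zeta,\qquad|\tilde v_y-\dot q(y)|\le\zeta,\qquad|\Gamma_0-\nabla q(0)|\le\zeta\tag{10}$$
*for all entries located in $\mathcal V_{k-1}$ and all $y\in\mathcal V_{k-1}$. Then, for some $t_1$:*

*1) $N$ is $C\kappa\zeta$-Lipschitz on $\mathcal V_k\times[t_1,\infty)$;*

*2) for $|x|_\infty=k$, $b=b(x)$ and $t\ge t_1$,*
$$|Z_x(t)(b)-q(b,t)-N(x,t)|+|\nabla Z_x(t)-\nabla q(b,t)|\le C\kappa\zeta.$$

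**Proof.** See Appendix B.

The position estimation error $N$ may be large, but it varies slowly. Moreover, the lemma assumes nothing about the bodies outside $\mathcal V_{k-1}$, including $x$ itself. The next lemma shows that the estimator is distributed.

**Lemma 3.** *Under Assumption 2, (7)–(9) can be implemented with $O(1+\log L)$ real registers per body and $O(1+\log L)$ real numbers per link per round. For arbitrary initial register contents, the outputs are continuous and agree with (9) for $t\ge9LT$.*

**Proof.** See Appendix C.

## 5. Hybrid Formation Control Scheme

Body $x\ne0$ estimates the pose of its anchor by
$$\hat X_{b|x}=\begin{cases}
\mathcal T\big(\exp(\operatorname{skew}(\nabla Z_x-\Gamma_b)),\ b+Z_x(b)\big),&|x|_\infty\ge2,\\
I_4,&|x|_\infty=1,
\end{cases}$$
and its own pose by
$$\mathcal T(\hat R_x,\hat p_x)=\hat X_{b|x}\,\mathcal T(Q_{xb},r_{xb})^{-1}.\tag{11}$$
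The composition (11) is not linearized, so it remains meaningful when $x$ is far from its place in the formation.

For the attitude loop we use an instance of the potential function of Wang and Tayebi (2022):
$$U(R,\theta)=\operatorname{tr}\Big(W\big(I_3-R\exp(\theta\mathbf 1^\times/\sqrt3)\big)\Big)+\frac{\theta^2}{20},\qquad W=\operatorname{diag}(2,3,4).$$
Let $U_\theta=\partial U/\partial\theta$ and $\mu(R,\theta)=U(R,\theta)-U(R,\pi)$. Define $\psi(R,\theta)\in\mathbb R^3$ by
$$\frac{d}{dt}\Big|_{t=0}U(R\exp(t\omega^\times),\theta)=\omega^\top\psi(R,\theta)\qquad\text{for all }\omega\in\mathbb R^3.$$
The proposed control law is
$$\begin{gathered}
\tau_x=-\psi(\hat R_x,\theta_x)-\tilde\omega_x,\qquad f_x=-\hat R_x^\top(\hat p_x-x)-\tilde v_x,\\
\begin{cases}
\dot\theta_x=-U_\theta(\hat R_x,\theta_x),&\mu(\hat R_x,\theta_x)\le1/2,\\
\theta_x^+=\pi,&\mu(\hat R_x,\theta_x)\ge1/2.
\end{cases}
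\end{gathered}\tag{12}$$
The following lemma describes the response of one body to estimation errors.

**Lemma 4.** *There is $\nu_0\in(0,1]$, depending only on $M$, with the following property. Consider a solution of (2) and (12) for one body, defined for all $t\ge0$, with $\varepsilon$-admissible errors and $\varepsilon\le\nu\le\nu_0$. Let $N(t)$ be $\nu$-Lipschitz for large $t$, and put $w=p_x-x+N$. If*
$$|\hat R_x-R_x|\le\nu,\qquad|\hat p_x-x-w|\le\nu(1+|w|)\tag{13}$$
*for all large $t$, then $\theta_x$ eventually stops jumping, and*
$$\limsup_{t\to\infty}\big(|R_x-I_3|+|\xi_x|+|w|\big)\le C\nu.$$

**Proof.** See Appendix D.

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\varepsilon_0\in(0,1]$ and $C>0$, depending only on $M$ and $\Delta$, such that the following holds for every box and every $0\le\varepsilon\le\varepsilon_0/\kappa^2$.*

*For all initial poses, velocities, switching variables and register contents, and all $\varepsilon$-admissible errors, every maximal solution of (2) and (3) with the controller (7)–(9), (11) and (12) is defined for all $t\ge0$. Each $\theta_x$ jumps finitely many times, and for all $x,y\in\mathcal V$,*
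$$\begin{aligned}
\limsup_{t\to\infty}\big(|R_x-I_3|+|\xi_x|\big)&\le C\kappa\varepsilon,\\
\limsup_{t\to\infty}|p_x-p_y-(x-y)|&\le C\kappa\varepsilon\,|x-y|.
\end{aligned}\tag{14}$$
*In particular, if $\varepsilon=0$, every maximal solution converges to the formation at rest.*

**Proof.** See Appendix E.

**Remark 1.** The formation assembles shell by shell. Suppose that the bodies in $\mathcal V_{k-1}$ have settled with accuracy $\delta$. Their data then satisfy (10) with $\zeta=O(\varepsilon+\delta^2)$. By Lemmas 2 and 4, the next shell settles with accuracy $O(\kappa(\varepsilon+\delta^2))$. This bound has no term linear in $\delta$, because the estimator accounts for the actual deformation of the inner shells. The same $\delta=O(\kappa\varepsilon)$ therefore works for all shells. The condition $\delta^2\le\varepsilon$ is the source of the restriction on $\kappa^2\varepsilon$.

## 6. Limits of Achievable Accuracy

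The lower bounds are not restricted to boxes. Consider any finite connected graph and desired poses $\mathcal T(I_3,d_x)$, with $d_0=0$ and $|d_x-d_y|\le\rho$ on every edge, where $\rho\ge1$. We keep (2), (3) and Assumption 1.

A *controller* is now any causal rule that generates the inputs from the measurements. It may be centralized, hybrid or time-varying, and it may know the model. It is *convergent* if at least one error-free solution converges to the desired poses with $\xi_x\to0$ for all $x$. It is *decoupled* if the torques are generated from the signals $Q_{xy}$ and $\tilde\omega_x$ alone. The attitudes then form a closed subsystem, and statements about decoupled controllers refer to its solutions.

**Theorem 2.** *There is $c_\rho>0$, depending only on $\rho$, with the following property. For every convergent controller and every $\varepsilon\in(0,1]$, there is a solution with $\varepsilon$-admissible errors such that*
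$$\lim_{t\to\infty}\max_x|R_x-I_3|\ge c_\rho\min\{1,\varepsilon\kappa_*\}.$$
*Here $\kappa_*$ may be any of the following:*

1. *$\max_x\ln(1+|d_x|)$;*
2. *$\max_x|e_1^\top d_x|\big/\big(1+\max_x|e_3^\top d_x|\big)$;*
3. *the largest graph distance from body $0$, provided that the controller is decoupled, or the graph is a tree, or all $d_x$ are zero.*

**Proof.** See Appendix F.

For a box, $\rho=2\sqrt3$, and the larger of the first two quantities is at least a constant multiple of $\kappa$. The largest graph distance is $\lceil L/2\rceil$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *In the setting of Section 3, let $0<\varepsilon\le\varepsilon_0/\kappa^2$. The smallest worst-case ultimate attitude error achievable by a convergent controller is*
$$\Theta\big(\varepsilon\,(L/H+\log_2H)\big),$$
*and the distributed controller of Section 5 attains this order. For every convergent decoupled controller, the worst-case error is $\Omega(\min\{1,\varepsilon L\})$.*

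**Remark 2.** For small $\varepsilon$, decoupled controllers can suffer attitude errors of order one in a cube of side $1/\varepsilon$. The coupled controller keeps the errors $O(\sqrt\varepsilon)$ in cubes whose side is exponential in $1/\sqrt\varepsilon$. Case 3 of Theorem 2 shows that no such improvement is available for convergent controllers on acyclic graphs or with coincident desired poses, the geometries considered by Lin et al. (2026).

## 7. Conclusion

For box-shaped lattice formations with a stationary reference, the optimal amplification of small worst-case errors into attitude errors is of order $L/H+\log_2H$. A distributed hybrid controller attains this order from every initial condition, whereas decoupled controllers have amplification at least of order $L$.

The constants have not been optimized, and no transient bound or collision avoidance is claimed. For cubes, the optimal error remains undetermined when $\varepsilon$ lies between the orders $1/\log^2L$ and $1/\log L$. Other open directions are irregular formations, moving references and velocity-free designs.

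## Appendix

### A. Proof of Lemma 1

The coordinates of the points of $\bar B_\alpha$ lie between $\max\{c_a-2\ell,0\}$ and $\max\{c_a-\ell,\lambda\}$. We have $c_a-\ell<L_a$, $\lambda\le H$ and $\lambda\le\ell\le|c|_\infty-\ell$. Hence $\bar B_\alpha\subset D_\alpha$. For an active parent, the same bounds at level $2\ell$, together with $|c'-c|_\infty\le\ell$, give $\bar B_{\alpha'}\subset D_\alpha$. Part 1 thus follows from the next claim.

*Claim.* Let $D$ be a lattice box within maximum-norm distance $5\ell$ of $c$. Let $B$ and $B'$ be blocks with closures in $D$ and sides $\lambda\le\ell$ and $\lambda'\in\{\lambda,2\lambda\}$. Then $P_Bg-P_{B'}g=KS[g]$ for a linear map $K$ that uses only entries located in $D$ and satisfies $\|KS\|_{c,\ell}\le C(\ell/\lambda)\max|S|$.

First let $B'=B+e_a$. Since $\bar g_{B'}-\bar g_B=G_Be_a$,
$$(P_{B'}g-P_Bg)(z)=(G_{B'}-G_B)(z-o_{B'}).\tag{A.1}$$
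The $(i,b)$ entry of $G_{B'}-G_B$ is the average of (1) over $B$. If $b=i$, the last two terms of (1) cancel and we omit them. All remaining strain entries are then located in $\bar B\cup\bar B'$.

The average of a first difference over $B$ telescopes to $1/\lambda$ times a difference of two face averages. Each entry of $G_{B'}-G_B$ is therefore a linear combination of strain entries whose absolute coefficients sum to at most $6/\lambda$. We define $K$ on arbitrary arrays by these combinations. Since $|o_{B'}-c|\le C\ell$, (A.1) gives the bound $(C/\lambda)\max|S|$.

If $B'$ is any translate of $B$, join the two blocks by a coordinatewise monotone sequence of at most $30\ell$ unit shifts. All intermediate closures lie in the box $D$. Summing over the shifts proves the claim for $\lambda'=\lambda$.

If $\lambda'=2\lambda$, split $B'$ into eight translates $B_1,\dots,B_8$ of $B$. Since $\sum_j(o_{B_j}-o_{B'})=0$,
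$$P_{B'}g-P_Bg=\frac18\sum_{j=1}^8\Big(P_{B_j}g-P_Bg+(G_{B_j}-G_B)(o_{B_j}-o_{B'})\Big).$$
The preceding case represents $P_{B_j}g-P_Bg$ and its linear part $G_{B_j}-G_B$ with the required bound. As $|o_{B_j}-o_{B'}|\le\ell$, the claim follows.

For part 2, let $O_j$ be the block with corner $0$ and side $j$. If $|c|_\infty\le3\ell$, then $\bar O_\lambda\subset D_\alpha$. Apply the claim to $B_\alpha$ and $O_\lambda$. Then apply it to $O_j$ and $O_{2j}$ for each power of two $j<\lambda$, with $(c,\ell,D)$ replaced by $(0,j,\bar O_{2j})$. Since $\|A\|_{c,\ell}\le C\|A\|_{0,j}$, the resulting telescoping sum has norm at most
$$C(\ell/\lambda+\log_2\lambda)\max|S|\le C\kappa\max|S|.\qquad\blacksquare$$

### B. Proof of Lemma 2

Let $\Pi_\alpha=P_{B_\alpha}q(\cdot,\sigma_\alpha)$ for active nodes, and $\Pi_\alpha=0$ for inactive ones. Suppose that the data in (8) are replaced by $S[q]$, $\dot q$ and $\nabla q(0)$. By Lemma 1 and $q(0,t)=0$, the value of (8) is then exactly $\Pi_\alpha-\Pi_{\alpha'}$.

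Define $\eta_\alpha=0$ for inactive nodes and
$$\eta_\alpha=\sum_{\alpha'}\gamma_{\alpha\alpha'}(F_{\alpha\alpha'}-\Pi_\alpha+\Pi_{\alpha'})$$
for active ones. Thus $\eta_\alpha$ is a linear function of the data errors on $D_\alpha$ during $[s-7\ell T,\,s-3\ell T]$. Every node satisfies
$$A_\alpha-\Pi_\alpha=\eta_\alpha+\sum_{\alpha'}\gamma_{\alpha\alpha'}(A_{\alpha'}-\Pi_{\alpha'}).$$
Iterating this relation and using (5), we obtain the affine map
$$E(x,t):=\sum_{\alpha\text{ of level }1}\varphi_\alpha(x,t)(A_\alpha-\Pi_\alpha)=\sum_{\text{all }\alpha}\varphi_\alpha(x,t)\,\eta_\alpha.\tag{B.1}$$
For $z$ in the convex hull of $\mathcal V$, define
$$N(z,t)=\sum_\alpha\varphi_\alpha(z,t)\,\eta_\alpha(z).$$
This field does not depend on $k$. It vanishes on $\mathcal V_1$, since no active node contributes there.

Now let $z$ lie in the convex hull of $\mathcal V_k$, and let $t$ be large. By (6), the bounds (10) apply to all data used by active nodes with $\varphi_\alpha(z,t)\ne0$. Telescoping over a block gives
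$$\|P_{B_{\alpha'}}g\|_{c,\ell}\le\frac C\lambda\max_{D_\alpha}|g|.$$
The integral in (8) has length at most $4\ell T$. Together with Lemma 1, this yields
$$\|\eta_\alpha\|_{c,\ell}\le\begin{cases}C\zeta\,\ell/\min\{\ell,h\},&|c|_\infty>3\ell,\\ C\zeta\kappa,&2\ell\le|c|_\infty\le3\ell.\end{cases}$$

At most 16 nodes per level contribute at $(z,t)$. The second case requires $\ell<|z|_\infty<4\ell$, so it occurs at no more than two levels. Moreover, summing over the levels $\ell<L$ gives
$$\sum_\ell\frac{\ell}{\min\{\ell,h\}}\le1+\log_2h+\frac{2L}{h}\le C\kappa.$$
Consequently,
$$\sum_{\alpha:\ \varphi_\alpha(z,t)\ne0}\|\eta_\alpha\|_{c,\ell}\le C\kappa\zeta.\tag{B.2}$$

The first derivatives of $\varphi_\alpha$ in space and time are $O(1/\ell)$. On its support, $|\eta_\alpha(z)|\le C\ell\|\eta_\alpha\|_{c,\ell}$. The first derivatives of $\varphi_\alpha(z,t)\eta_\alpha(z)$ are therefore bounded almost everywhere by $C\|\eta_\alpha\|_{c,\ell}$, and they vanish off the support. Since $N$ is continuous and piecewise polynomial on a convex domain, (B.2) proves part 1.

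For part 2, note that $b$ and $b+e_a$, $a=1,2,3$, lie in $\mathcal V_{k-1}$. The integrals that contribute to (9) have length at most $4T$. Hence
$$\|Z_x(t)-P_{\{b\}}q(\cdot,t)-E(x,t)\|_{x,1}\le C\zeta.$$
By (B.1) and (B.2), the linear part of $E(x,t)$ has norm at most $C\kappa\zeta$. Its value at $x$ is $N(x,t)$. Since $|b-x|\le2\sqrt3$, part 2 follows. $\blacksquare$

### C. Proof of Lemma 3

Assign an active node $\alpha$ to the *host* body $\min\{c,(L_1,L_2,L_3)\}$. The set $D_\alpha$ and the hosts of the active parents lie within maximum-norm distance $5\ell$ of this host.

By linearity, (7) is a sum of contributions from individual bodies in that region. Each contribution is an affine map, and so consists of 12 real numbers. A body computes it from its own measurements at time $\sigma_\alpha$, its velocity integrals over the preceding four intervals of length $\ell T$, and any parent values that it hosts. The coefficients are fixed by the labels, the node and the dimensions of the box.

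Starting at time $\sigma_\alpha=s-3\ell T$, add the contributions along a tree in which each link decreases the maximum-norm distance to the host by one. This takes at most $5\ell$ rounds, or time $\ell T$. Thus $A_\alpha$ is available by time $s-2\ell T$.

The schedule is consistent across levels, because each parent value is available by time $s'-4\ell T\le s-3\ell T$. At level one, $A_\alpha$ is available before its interval of use $[s-T,s+T]$ begins. It is held constant on that interval, so the output is continuous.

At each level, a body belongs to a bounded number of summation regions. Each region has one summation in progress at a time, and each host keeps a bounded number of recent values. There are at most $1+\log_2L$ levels with active nodes, which proves the storage and message bounds.

Accumulators are cleared before each use. A node with $s\ge8LT$, together with all its active ancestors, uses only data from nonnegative times. The initial register contents therefore have no direct effect on the output for $t\ge9LT$. $\blacksquare$

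### D. Proof of Lemma 4

We omit the subscript $x$. In the coordinates $(R\exp(\theta\mathbf 1^\times/\sqrt3),\theta)$, the function $U$ is the sum of a modified trace function and $\theta^2/20$. The weights in $W$ are positive and distinct. Its critical points are therefore the nondegenerate minimum $(I_3,0)$ and the three points $(\exp(\pi e_i^\times),0)$. At the latter, Rodrigues' formula gives
$$\mu=\frac43(\operatorname{tr}W-2W_{ii})-\frac{\pi^2}{20}\ge\frac43-\frac{\pi^2}{20}>\frac34.\tag{D.1}$$

The functions $\psi$ and $U_\theta-\theta/10$ are bounded. Hence $\frac{d}{dt}(\frac12\omega^\top J\omega)\le-|\omega|^2+C|\omega|$, and $\dot\theta=-\theta/10+O(1)$ along flows. Resets set $\theta$ to $\pi$. Thus $|\omega|+|\theta|\le C$ after a finite time, and we consider only later times at which (13) holds.

The functions $\psi$, $U_\theta$ and $\mu$ are Lipschitz in $R$. For small $\nu_0$, the true state therefore satisfies $\mu(R,\theta)\le3/4$ during flows and $\mu(R,\theta)\ge1/4$ at jumps. By (D.1), compactness and nondegeneracy of the minimum,
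$$U\le C(|\psi|^2+U_\theta^2)\quad\text{during flows}.$$
Likewise, $|R-I_3|^2+|\psi|^2\le CU$ at all times considered. Here and below these functions are evaluated at $(R,\theta)$.

For a small constant $a>0$, the function
$$V=U+\tfrac12\omega^\top J\omega+a\,\omega^\top J\psi$$
is comparable to $U+|\omega|^2$. Along flows, $J\dot\omega=J\omega\times\omega-\psi-\omega+O(\nu)$ and $\dot\theta=-U_\theta+O(\nu)$. Therefore
$$\dot V\le-|\omega|^2-U_\theta^2-a|\psi|^2+C(a|\omega|+\nu)(|\omega|+|\psi|+|U_\theta|).$$
For sufficiently small $a$, depending only on $M$, Young's inequality gives $\dot V\le-V/C+C\nu^2$.

At a jump, $U$ decreases by at least $1/4$, and the cross term changes by at most $Ca$. We fix $a$ small enough that $V$ decreases by at least $1/8$. It follows that $\limsup V\le C\nu^2$, which bounds $|R-I_3|$ and $|\omega|$. For small $\nu_0$ we eventually have $V<1/8$, and no further jump can occur.

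For the position, (2) gives $m\ddot p=R(f+n^f)$. Using (12) and (13), we obtain, almost everywhere,
$$\dot w=\dot p+O(\nu),\qquad m\ddot p=-w-\dot p+O\big(\nu(1+|w|)\big).$$
The unperturbed linear system in $(w,\dot p)$ is Hurwitz, uniformly for $m\in[1/M,M]$. For small $\nu_0$, its quadratic Lyapunov function absorbs the term $O(\nu|w|)$. Hence $\limsup(|w|+|\dot p|)\le C\nu$, and $|v|=|\dot p|$. $\blacksquare$

### E. Proof of Theorem 1

*Existence for all times.* By (6) and (11), the loop of a body $x$ with $|x|_\infty=k$ is driven only by the errors, the initial register contents and the bodies in $\mathcal V_{k-1}$. Suppose that the trajectories of those bodies exist for all $t\ge0$. Then $\hat X_{b|x}$ is continuous on $[0,\infty)$.

The variables $\omega_x$ and $\theta_x$ are bounded, because $\psi$ and $U_\theta-\theta/10$ are bounded. The force grows at most linearly in $(p_x,v_x)$ on bounded time intervals, so there is no finite escape. After each reset, $\mu(\hat R_x,\theta_x)=0$, and the next reset requires the value $1/2$. On bounded intervals, $\hat R_x$ is uniformly continuous and $\dot\theta_x$ is bounded, so resets cannot accumulate. The solution can flow whenever $\mu<1/2$ and jump otherwise. Induction on $k$ proves existence for all times.

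*Induction over shells.* Let $\varepsilon>0$, and let $\delta\in(0,1]$ be a number to be chosen below. Take $N$ from Lemma 2, and set $w_y=q(y,t)+N(y,t)$. Consider the following statement.

> $(\mathrm H_k)$ For some $t_k$, the field $N$ is $\delta$-Lipschitz on $\mathcal V_k\times[t_k,\infty)$, and $|R_y-I_3|+|\xi_y|+|w_y|\le\delta$ for all $y\in\mathcal V_k$ and $t\ge t_k$.

It implies
$$|q(y,t)-q(y',t)|\le3\delta|y-y'|,\qquad y,y'\in\mathcal V_k,\quad t\ge t_k.\tag{E.1}$$
The statement $(\mathrm H_0)$ holds by Assumption 1. Assume $(\mathrm H_{k-1})$, and fix $x$ with $|x|_\infty=k$. All estimates below hold for sufficiently large $t$.

*Step 1: data errors.* Let $k\ge2$. If $y$ and $y+e_a$ lie in $\mathcal V_{k-1}$, then (3) and (E.1) give
$$r_{y,y+e_a}=e_a+\partial_aq(y)+(R_y^\top-I_3)e_a+O(\varepsilon+\delta^2).\tag{E.2}$$
The symmetric part of $R_y^\top-I_3$ is $O(\delta^2)$, and $R_0=I_3$. Also,
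$$\tilde v_y=R_y^\top\dot q(y)+O(\varepsilon)=\dot q(y)+O(\varepsilon+\delta^2).$$
Hence (10) holds with $\zeta=C_1(\varepsilon+\delta^2)$ for a constant $C_1\ge1$.

*Step 2: the anchor estimate.* For $k\ge2$, (E.2) applies at $b=b(x)$ and gives
$$\operatorname{skew}(\nabla q(b)-\Gamma_b)=\operatorname{skew}R_b+O(\zeta).$$
Write $\hat X_{b|x}=\mathcal T(\hat R_{b|x},\hat p_{b|x})$. By Lemma 2 and Section 2.2, $N$ is $C\kappa\zeta$-Lipschitz on $\mathcal V_k$ for large times, and
$$|\hat R_{b|x}-R_b|+|\hat p_{b|x}-p_b-N(x,t)|\le C\kappa\zeta.\tag{E.3}$$
For $k=1$ these two conclusions are immediate, since $b=0$ and $N$ vanishes on $\mathcal V_1$.

*Step 3: the new body.* Formula (11) reads $\hat R_x=\hat R_{b|x}Q_{xb}^\top$ and $\hat p_x=\hat p_{b|x}-\hat R_xr_{xb}$. Whatever the state of $x$, (3) and (E.3) give
$$|\hat R_x-R_x|\le C\kappa\zeta,\qquad|\hat p_x-x-w_x|\le C\kappa\zeta\,(1+|p_x-p_b|).$$
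If $\kappa\zeta\le1$, then
$$|p_x-p_b|\le|x-b|+|w_x|+|w_b|+|N(x,t)-N(b,t)|\le C+|w_x|.$$
There is thus a constant $C_2\ge1$ such that, with $\nu=C_2\kappa\zeta$, the bounds (13) hold and $N$ is $\nu$-Lipschitz on $\mathcal V_k$ for large times. If $\nu\le\nu_0$, Lemma 4 gives a constant $C_3\ge1$ such that
$$\limsup_{t\to\infty}\big(|R_x-I_3|+|\xi_x|+|w_x|\big)\le C_3\nu=C_*\kappa(\varepsilon+\delta^2),\tag{E.4}$$
where $C_*=C_1C_2C_3$. These constants are independent of $k$, $\delta$, $\varepsilon$ and the box.

*Step 4: choice of $\delta$.* Set
$$\delta=4C_*\kappa\varepsilon,\qquad\varepsilon_0=\frac{\nu_0}{16C_*^2}.$$
If $\kappa^2\varepsilon\le\varepsilon_0$, then $\delta^2\le\varepsilon$ and $\delta\le\nu_0\le1$. Consequently,
$$\kappa\zeta\le\nu\le C_3\nu\le\delta/2\le\nu_0.$$
All the smallness conditions used above are satisfied, and (E.4) proves $(\mathrm H_k)$.

By induction, $(\mathrm H_L)$ holds. Together with (E.1), it gives (14). Each $\theta_x$ jumps finitely often, by Lemma 4 and because resets do not accumulate. Finally, zero errors are $\varepsilon$-admissible for every $\varepsilon>0$. The case $\varepsilon=0$ follows by letting $\varepsilon$ tend to zero in (14). $\blacksquare$

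### F. Proof of Theorem 2

Assume $\kappa_*>0$, since otherwise there is nothing to prove. We construct configurations $X_x^a=\mathcal T(R_x^a,p_x^a)$, smooth in $a\ge0$, with the following properties.

- At $a=0$ they form the desired formation, and $X_0^a=I_4$ for all $a$.
- Some $R_x^a$ is a rotation through the angle $a\kappa_*$.
- On every edge, both the angle of $(R_x^a)^\top R_y^a$ and the error $|(R_x^a)^\top(p_y^a-p_x^a)-(d_y-d_x)|$ are at most $2\rho^2a$.

For decoupled controllers, only the conditions on the attitudes are needed.

*Case 1: a spiral.* Let $R_x^a=\exp(a\ln(1+|d_x|)e_3^\times)$ and $p_x^a=R_x^ad_x$. On an edge, put $r=\min\{|d_x|,|d_y|\}$. The relative angle is at most $a\rho/(1+r)$. The position error equals
$$\big|\big((R_x^a)^\top R_y^a-I_3\big)d_y\big|\le\frac{a\rho(r+\rho)}{1+r}\le a\rho^2.$$

*Case 2: bending.* Put $H_*=\max_x|e_3^\top d_x|$, $s_x=e_1^\top d_x$ and $\mathcal R(s)=\exp\big(as\,e_2^\times/(1+H_*)\big)$. Let
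$$R_x^a=\mathcal R(s_x),\qquad p_x^a=\int_0^{s_x}\mathcal R(s)e_1\,ds+\mathcal R(s_x)(d_x-s_xe_1).$$
On an edge, the relative angle is at most $a\rho/(1+H_*)$. Since $\mathcal R(s)e_2=e_2$, the position error is at most $a(\rho^2/2+\rho H_*)/(1+H_*)$.

*Case 3: twisting.* Let $k_x$ be the graph distance from $0$ to $x$, and set $R_x^a=\exp(ak_xe_3^\times)$. Relative angles on edges are at most $a$, which suffices for decoupled controllers. If all $d_x$ vanish, take $p_x^a=0$. On a tree rooted at $0$, set $p_y^a=p_x^a+R_x^a(d_y-d_x)$ for each child $y$ of $x$. The position error is then zero in one direction of each edge and at most $a\rho$ in the other.

*Hiding the deformation.* Let $a_*=\min\{\varepsilon/(4\rho^2),1/\kappa_*\}$. Take an error-free solution $X_x(t)$ that converges to the formation at rest. Choose a smooth function $a(t)$ that vanishes until a time $t_0$, increases to $a_*$, and then remains constant. Define
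$$X_x'(t)=X_x^{a(t)}(X_x^0)^{-1}X_x(t).$$

We have $(X_x^0)^{-1}X_x(t)\to I_4$. For large $t_0$, the relative poses of $X'$ and $X$ on every edge therefore differ by at most $\varepsilon$, in angle and in position, at all times.

The body velocities satisfy $\xi_x'-\xi_x=\dot a\,\Xi_x(a,X_x)$ for smooth functions $\Xi_x$. The signals $X_x$ and $\xi_x$ are bounded and continuous. By making $\dot a$ and $\ddot a$ small, we can make $\xi_x'-\xi_x$ and its derivative uniformly as small as desired. Thus $X'$ satisfies (2) with the original inputs and with continuous disturbances of norm at most $\varepsilon$.

It follows that $\varepsilon$-admissible errors in (3) can make the measurements along $X'$ identical to the error-free measurements along $X$. The original controller trajectory is compatible with these measurements, so $X'$ is a closed-loop solution. For a decoupled controller, the same argument applies to the attitude subsystem alone.

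Finally, $X_x'(t)\to X_x^{a_*}$. Since $a_*\kappa_*\le1$,
$$\max_x|R_x^{a_*}-I_3|\ge2\sin(a_*\kappa_*/2)\ge\frac{a_*\kappa_*}{2}\ge\frac{1}{8\rho^2}\min\{1,\varepsilon\kappa_*\}.\qquad\blacksquare$$

## References

Bamieh, B., Jovanović, M. R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 57(9):2235–2249.

Barooah, P. and Hespanha, J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. *IEEE Transactions on Information Theory*, 55(12):5661–5673.

Biaz, S. and Welch, J. L. (2001). Closed form bounds for clock synchronization under simple uncertainty assumptions. *Information Processing Letters*, 80(3):151–157.

Boughellaba, M., Berkane, S., and Tayebi, A. (2025). Global attitude synchronization for multi-agent systems on SO(3). arXiv:2501.11188.

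Friesecke, G., James, R. D., and Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Communications on Pure and Applied Mathematics*, 55(11):1461–1506.

Goebel, R., Sanfelice, R. G., and Teel, A. R. (2012). *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press.

Heydenreich, M., Merkl, F., and Rolles, S. W. W. (2014). Spontaneous breaking of rotational symmetry in the presence of defects. *Electronic Journal of Probability*, 19.

Javanmard, A. and Montanari, A. (2013). Localization from incomplete noisy distance measurements. *Foundations of Computational Mathematics*, 13(3):297–345.

John, F. (1961). Rotation and strain. *Communications on Pure and Applied Mathematics*, 14(3):391–413.

Knuth, J. and Barooah, P. (2013). Error growth in position estimation from noisy relative pose measurements. *Robotics and Autonomous Systems*, 61(3):229–244.

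Lin, F., Wang, M., Su, H., Zeng, Z., and Tayebi, A. (2026). Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3). arXiv:2611.12851.

Mayhew, C. G. and Teel, A. R. (2013). Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3). *IEEE Transactions on Automatic Control*, 58(11):2730–2742.

Mou, S., Belabbas, M.-A., Morse, A. S., Sun, Z., and Anderson, B. D. O. (2016). Undirected rigid formations are problematic. *IEEE Transactions on Automatic Control*, 61(10):2821–2836.

Presenza, J. F., Colombo, L. J., Mas, I., and Giribet, J. I. (2026). Multi-robot bearing-based pose estimation via angle rigidity. arXiv:2606.03931.

Wang, M. and Tayebi, A. (2022). Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). *IEEE Transactions on Automatic Control*, 67(6):2930–2945.

Yserentant, H. (1986). On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49:379–412.
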